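# The Attainable Convergence Rates of the Smoothing Accelerated Proximal Gradient Method for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine which convergence rates the smoothing accelerated proximal gradient method can reach when its extrapolation coefficients, step sizes and nonincreasing smoothing parameters are fixed in advance. For general smoothing functions, some schedule attains a nonincreasing rate $e_k$ if and only if $\sum_k 1/(k^3e_k^2)<\infty$. In particular, no schedule attains $O(1/k)$, or even $O(\sqrt{\ln k}/k)$. The lower bound allows arbitrarily long steps and holds for the best iterate. For steps of the usual size, a single problem in the plane already defeats the last iterate. One additional extrapolation term, directed at the starting point, restores the rate $O(1/k)$.

## 1 Introduction

Many models require a compromise between several convex objectives, none of which is differentiable. A common approach is to replace the objectives by smooth approximations, apply an accelerated method, and refine the approximations during the run.

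We consider the composite problem

$$
\min_{x\in\mathbb R^d}F(x)=(f_1(x)+g_1(x),\dots,f_m(x)+g_m(x))^T. \tag{1}
$$

Each $f_i$ is finite and convex, and each $g_i$ is closed, proper and convex. The function $f_i$ is accessed through a smoothing function $\tilde f_i(\cdot,\mu)$ in the sense of Chen [5] and Bian and Chen [1]. Tanabe et al. [17] introduced the accelerated multiobjective step that we use.

For one objective and smoothing parameters $\mu_k\asymp1/k$, Orabona et al. [16] and Boţ and Hendrich [4] obtained the rate $O(\ln k/k)$ with Moreau envelopes. Tran-Dinh [18] and Boţ and Böhm [3] removed the logarithm by using the special structure of these envelopes. For general smoothing functions, Bian and Wu [2] proved $o(\ln^\sigma k/k)$ for $\sigma\in(1/2,1]$, and Huang [9] gave a multiobjective version.

More recently, Huang [10] proposed updating all parameters in a fixed pattern, chosen so that an exact equality holds in the analysis. That paper states the rate $O(1/k)$ for general smoothing functions. Section 8 shows that this particular pattern can fail to converge. The proposal nevertheless raises a natural question: *which rates can be reached by some fixed pattern?*

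We show that the attainable nonincreasing rates $e_k$ are exactly those with

$$
\sum_{k=1}^\infty\frac1{k^3e_k^2}<\infty. \tag{2}
$$

Thus the restriction $\sigma>1/2$ in [2] cannot be removed by changing the parameters. The rate $\sqrt{\ln k}\,(\ln\ln k)^\sigma/k$ is attainable precisely when $\sigma>1/2$.

The obstruction is a drift. A smoothing error of size $\mu$ can tilt the objective with slope $\mu/X$ over a distance $X$. The method follows this tilt away from the solution, and it must later return with a smaller smoothing parameter. This effect is permitted by the general axioms, so our result does not conflict with [3, 18].

The closest lower bounds that we know concern other methods. Li et al. [12] characterize the time-uniform rates of stochastic gradient descent and also find a threshold at $\sqrt{\ln k}$. Kornowski and Shamir [11] show that the last iterate of the subgradient method pays for an unknown horizon. Our setting is deterministic, allows arbitrary nonnegative momentum, and covers the best iterate. The lower bounds in Sections 5 and 6 are the main contribution. We make no claim about parameters chosen adaptively from the iterates.

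## 2 Preliminary Results

Norms are Euclidean, vector inequalities are componentwise, and $t_+=\max\{t,0\}$.

**Definition 2.1.** A *$(\kappa,L)$-smoothing function* of a convex function $f$ is a function $\tilde f:\mathbb R^d\times(0,\infty)\to\mathbb R$ such that:

(i) $\tilde f(\cdot,\mu)$ is convex and has an $(L/\mu)$-Lipschitz gradient;

(ii) $|\tilde f(x,\mu)-\tilde f(x,\mu')|\le\kappa|\mu-\mu'|$;

(iii) $\tilde f(x,\mu)\to f(x)$ as $\mu\downarrow0$.

These conditions give $|\tilde f(x,\mu)-f(x)|\le\kappa\mu$. Together with convexity, this implies the remaining requirements in [1, 2, 10], including gradient consistency. We write $\tilde F_i=\tilde f_i+g_i$.

As in [17], the error is measured by the merit function

$$
u_0(x)=\sup_{z\in\operatorname{dom}F}\ \min_i\,[F_i(x)-F_i(z)].
$$

It vanishes exactly at weakly Pareto optimal points. For $m=1$, it equals $F(x)-\inf F$.

**Assumption 2.2.** We have $x_0\in\operatorname{dom}F$. For every $z\in\operatorname{dom}F$, there is a $z'$ with $F(z')\le F(z)$ and $\|z'-x_0\|\le R$.

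This is a global form of the level-set assumption in [17]. It allows us to restrict the supremum in $u_0$ to $\|z-x_0\|\le R$. For $m=1$, it says that a minimizer lies within distance $R$ of $x_0$.

Let $\mathcal P(\kappa,L,R)$ be the class of problems (1), with any $d$ and $m$, equipped with $(\kappa,L)$-smoothing functions and such a starting point. Dividing $x$, $F$ and $\mu$ by $R$, $R\sqrt{\kappa L}$ and $R\sqrt{L/\kappa}$, respectively, turns this class into

$$
\mathcal P:=\mathcal P(1,1,1).
$$

Step sizes are then multiplied by $\sqrt{\kappa L}/R$. We work with $\mathcal P$ throughout.

For $\rho>0$, the Moreau envelope is $\mathcal M_\rho h(x)=\min_y\{h(y)+\|x-y\|^2/(2\rho)\}$. We set $\mathcal M_0h=h$.

**Lemma 2.3** (see [16, Section 2]). *Let $h$ be convex and $G$-Lipschitz. Then $\mathcal M_\rho h$ is convex with a $(1/\rho)$-Lipschitz gradient, and*

$$
p=\nabla\mathcal M_\rho h(x)\iff p\in\partial h(x-\rho p),\qquad
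|\mathcal M_\rho h-\mathcal M_{\rho'}h|\le\tfrac12G^2|\rho-\rho'|.
$$

The definition also gives $\sup|\mathcal M_\rho h-\mathcal M_\rho h'|\le\sup|h-h'|$.

## 3 A smoothing accelerated proximal gradient method with a prescribed schedule

For $x\in\operatorname{dom}F$, let $p_s(x,y,\mu)$ be the unique minimizer of

$$
\varphi(z)=\max_i\big[\langle\nabla\tilde f_i(y,\mu),z-y\rangle+g_i(z)+\tilde f_i(y,\mu)-\tilde F_i(x,\mu)\big]+\frac1{2s}\|z-y\|^2.
$$

This is the subproblem of [10]. For $m=1$, it is the usual proximal gradient step.

A *schedule* consists of any sequences $\beta_k\ge0$, $s_k>0$ and $\mu_1\ge\mu_2\ge\dots>0$. No relation between $s_k$ and $\mu_k$ is imposed.

> **Algorithm 1.** Set $x_{-1}=x_0$. For $k=1,2,\dots$, compute
> $$y_k=x_{k-1}+\beta_k(x_{k-1}-x_{k-2}),\qquad x_k=p_{s_k}(x_{k-1},y_k,\mu_k).$$

The worst-case errors of the last and the best iterate are

$$
E_n=\sup_{\mathcal P}u_0(x_n),\qquad E_n^*=\sup_{\mathcal P}\ \min_{1\le k\le n}u_0(x_k).
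$$

**Theorem 3.1.** *For a positive nonincreasing sequence $(e_n)$, the following are equivalent:*

(i) *some schedule satisfies $E_n=O(e_n)$;*

(ii) *some schedule satisfies $E_n^*=O(e_n)$;*

(iii) *condition (2) holds.*

*In that case, one can take $s_k=\mu_k\le e_k$ and $0\le\beta_k<1$.*

The worst problem in Theorem 3.1 may change with $n$. For schedules of the usual kind, the answer stays the same when the constant in $O(\cdot)$ may depend on the problem.

**Theorem 3.2.** *Suppose $\beta_k\le1$, $\mu_k\to0$ and $s_k\le K\mu_k$ for some $K$. Let $e_n>0$ tend to zero and violate (2). Then there is a problem in $\mathcal P$ with $m=1$, $d=2$ and $g$ the indicator of a half-plane, such that*

$$
\limsup_{n\to\infty}u_0(x_n)/e_n=\infty.
$$

In Theorem 3.1, (i) clearly implies (ii). Section 4 proves that (iii) implies (i), and Section 5 proves that (ii) implies (iii). Section 6 proves Theorem 3.2.

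## 4 Convergence Rate of Algorithm 1

Fix $z\in\operatorname{dom}F$, set $\mu_0=\mu_1$, and define

$$
W_k=\min_i[\tilde F_i(x_k,\mu_k)-F_i(z)]+\mu_k\ \ge\ \min_i[F_i(x_k)-F_i(z)].
$$

The first estimate combines the arguments of [2, 16, 17].

**Proposition 4.1.** *Let $t\ge1$, $v\in\mathbb R^d$, $y_k=(1-1/t)x_{k-1}+v/t$ and $x_k=p_{\mu_k}(x_{k-1},y_k,\mu_k)$. Put $v_k=x_{k-1}+t(x_k-x_{k-1})$. Then*

$$
\mu_kt^2W_k+\tfrac12\|v_k-z\|^2\le\mu_kt(t-1)W_{k-1}+\tfrac12\|v-z\|^2+2t\mu_k^2. \tag{3}
$$

*Proof.* Let $W^-=\min_i[\tilde F_i(x_{k-1},\mu_k)-F_i(z)]+\mu_k$. Definition 2.1(ii) gives $W^-\le W_{k-1}$. By the descent lemma,

$$
W_k-W^-\le\max_i[\tilde F_i(x_k,\mu_k)-\tilde F_i(x_{k-1},\mu_k)]\le\varphi(x_k).
$$

Put $\zeta=(1-1/t)x_{k-1}+z/t$. Strong convexity gives $\varphi(x_k)\le\varphi(\zeta)-\|\zeta-x_k\|^2/(2\mu_k)$. Convexity and $\tilde F_i(z,\mu_k)\le F_i(z)+\mu_k$ give

$$
\varphi(\zeta)\le\frac{2\mu_k-W^-}{t}+\frac{\|\zeta-y_k\|^2}{2\mu_k}.
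$$

Now use $\zeta-y_k=(z-v)/t$ and $\zeta-x_k=(z-v_k)/t$, and multiply by $\mu_kt^2$. ∎

Since $W_k$ may be negative, its coefficients should telescope exactly, as emphasized in [10]. The following recursion, also used in [16], has this property.

**Theorem 4.2.** *Let $(\mu_k)$ be positive and nonincreasing. Set $s_k=\mu_k$, $t_1=1$ and $\beta_1=0$. For $k\ge2$, define $t_k>1$ and $\beta_k$ by*

$$
\mu_kt_k(t_k-1)=\mu_{k-1}t_{k-1}^2,\qquad \beta_k=(t_{k-1}-1)/t_k.
$$

*Then $0\le\beta_k<1$ and*

$$
E_n\le\frac{2+18\sum_{k\le n}k\mu_k^2}{n^2\mu_n}. \tag{4}
$$

*Proof.* The recursion gives $t_k>t_{k-1}$, so $0\le\beta_k<1$. Put $A_0=0$, $A_k=\mu_kt_k^2$ and $v_0=x_0$. Summing (3) with $t=t_k$ and $v=v_{k-1}$ yields

$$
A_nW_n\le\tfrac12\|x_0-z\|^2+2\sum_{k\le n}t_k\mu_k^2.
$$

Since $A_k-A_{k-1}=\sqrt{\mu_kA_k}$, we have $\frac12\sqrt{\mu_k}\le\sqrt{A_k}-\sqrt{A_{k-1}}\le\sqrt{\mu_k}$. Hence $A_n\ge n^2\mu_n/4$. By Young's inequality,

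$$
\sum_{k\le n}t_k\mu_k^2\le\sum_{j\le k\le n}\mu_k^{3/2}\mu_j^{1/2}
\le\sum_{j\le k\le n}\Big[\tfrac34\mu_k^2(k/j)^{1/2}+\tfrac14\mu_j^2(j/k)^{3/2}\Big]
\le\tfrac94\sum_{k\le n}k\mu_k^2.
$$

The last step uses $\sum_{j\le k}(k/j)^{1/2}\le2k$ and $\sum_{k\ge j}(j/k)^{3/2}\le3j$. Taking the supremum over $\|z-x_0\|\le1$ proves (4). ∎

*Proof that (iii) implies (i) in Theorem 3.1.* For $l\ge0$, put

$$
\bar e_l=e_{2^{l+1}},\qquad \alpha_l=4^{-l}\bar e_l^{-2},\qquad r_l=\sum_{i\ge l}\alpha_i,\qquad \bar\mu_l=\bar e_l\alpha_l/r_l.
$$

The terms of (2) with $2^{l+1}\le k<2^{l+2}$ sum to at least $\alpha_l/32$, so $r_0<\infty$. Define the nonincreasing sequence $\mu_k=\sup\{\bar\mu_l:2^{l+1}>k\}$.

Let $2^l\le n<2^{l+1}$. Then $\bar\mu_l\le\mu_n\le\bar e_l\le e_n$ and $n^2\mu_n\ge4^l\bar\mu_l=1/(\bar e_lr_l)$. For $k\le n$, we have $\mu_k^2\le\mu_n^2+\sum_{i<l,\ 2^{i+1}>k}\bar\mu_i^2$. Also $4^i\bar\mu_i^2=\alpha_i/r_i^2\le1/r_{i+1}-1/r_i$. Therefore

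$$
\sum_{k\le n}k\mu_k^2\le n^2\mu_n^2+2\sum_{i<l}4^i\bar\mu_i^2\le n^2\mu_n^2+\frac2{r_l}.
$$

Now (4) gives $E_n\le(2r_0+54)e_n$. ∎

## 5 A Lower Bound for Every Schedule

In Sections 5 and 6 we take $m=1$. Define

$$
h_{n,j}=s_j(1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\dots+\beta_{j+1}\cdots\beta_n),\qquad1\le j\le n.
$$

These weights are positive and nondecreasing in $n$. If we write $x_k=y_k+s_kG_k$, then

$$
x_n=x_0+\sum_{j\le n}h_{n,j}G_j,\qquad y_n=x_0+\sum_{j<n}h_{n,j}G_j. \tag{5}
$$

We attach three quantities to the schedule:

$$
T_n(\nu)=\sum_{j\le n,\ \mu_j\ge\nu}h_{n,j},\qquad
D_n=\sum_{j\le n}\mu_jh_{n,j}=\int_0^\infty T_n(\nu)\,d\nu,\qquad
\nu_n=\max\{\nu:T_n(\nu)\ge n^2\nu\}.
$$

The maximum exists and is positive, because $T_n$ is nonincreasing and left-continuous. Its definition implies

$$
\sum_{j\le n,\ \mu_j>\nu}h_{n,j}\le n^2\nu\qquad\text{for all }\nu\ge\nu_n. \tag{6}
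$$

The number $D_n$ will measure the squared drift, and $\nu_n$ acts as an effective smoothing parameter. The first lemma shows that keeping $\nu_n$ large forces $D_n$ to grow.

**Lemma 5.1.** *Every schedule satisfies*

$$
\sum_{n\ge1}\frac1{n^3}\max_{k\le n}\frac{k^4\nu_k^2}{(1+D_k)^{3/2}}\le128.
$$

*Proof.* Let $b_k=k^2\nu_k^2/(1+D_k)^{3/2}$, and let $k_l$ maximize $b_k$ over $2^l\le k<2^{l+1}$. The triangles

$$
\Delta_l=\{(\nu,\tau):0<\nu\le\nu_{k_l},\ 4^{l-1}\nu<\tau\le4^l\nu\}
$$

are disjoint, and $\Delta_l$ has area at least $\frac3{32}k_l^2\nu_{k_l}^2$. For $n\ge k_l$, this triangle lies below the graph of $T_n$, since its points satisfy

$$
\tau\le k_l^2\nu_{k_l}\le T_{k_l}(\nu_{k_l})\le T_n(\nu).
$$

Thus $D_{k_l}\ge B_l:=\frac3{32}\sum_{i\le l}k_i^2\nu_{k_i}^2$. With $B_{-1}=0$, we obtain

$$
\sum_lb_{k_l}\le\frac{32}3\sum_l\frac{B_l-B_{l-1}}{(1+B_l)^{3/2}}\le\frac{32}3\int_0^\infty\frac{dB}{(1+B)^{3/2}}=\frac{64}3.
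$$

Finally, $\max_{k\le n}k^2b_k\le\sum_{2^l\le n}4^{l+1}b_{k_l}$ and $\sum_{n\ge2^l}n^{-3}\le\frac32\,4^{-l}$. ∎

The next lemma supplies the tilt.

**Lemma 5.2.** *Let $\omega:[0,\infty)\to[0,1]$ be convex, nonincreasing and $1$-Lipschitz, with right derivative $\omega'$. Let $w>0$, and let $c:[0,\infty)\to[0,w]$ be $\kappa_c$-Lipschitz with $c(0)=0$. Set*

$$
\psi_\mu(t)=c(\mu)\omega(t_+)+w(-t)_+,\qquad P(\cdot,\mu)=\mathcal M_{\mu/w}\psi_\mu.
$$

*Then $P$ is a $(\kappa_c+w/2,\,w)$-smoothing function of $w(-t)_+$. The number $q=-\partial_tP(t,\mu)$ satisfies*

$$
c(\mu)\,|\omega'((t+\mu)_+)|\le q\le w.
$$

*Moreover, $q=0$ if $c(\mu)=0$ and $t\ge0$.*

*Proof.* The function $\psi_\mu$ is convex, nonincreasing and $w$-Lipschitz, and $|\psi_\mu-\psi_{\mu'}|\le\kappa_c|\mu-\mu'|$. Lemma 2.3 gives the first claim and $-q\in\partial\psi_\mu(t+\mu q/w)$. Hence $0\le q\le w$ and $t+\mu q/w\le(t+\mu)_+$. Monotonicity of $\partial\psi_\mu$ gives the lower bound. In the last case, $t$ minimizes $\psi_\mu$, so $q=0$. ∎

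To control long steps, we combine the tilt with a smoothed maximum of shifted coordinates. The latter is the classical hard function of Nemirovski and Yudin [13], in the smoothed form used by Guzmán and Nemirovski [8].

**Proposition 5.3.** *Suppose $\mu_1\le1$, $1\le\ell\le n$ and $1\le X\le\sqrt{1+D_\ell}$. There is a problem in $\mathcal P$ with $g=0$ such that*

$$
u_0(x_k)\ge\frac1{288}\min\Big\{\frac{X^2}{n^2\nu_n},\ \frac X{\sqrt n}\Big\}\qquad(\ell\le k\le n).
$$

*Proof.* Put

$$
N=3n,\qquad \nu=\max\{\nu_n,Xn^{-3/2}\},\qquad \gamma=\frac X{8N^{3/2}\nu}\le\frac18,\qquad a=\frac{(1,\dots,1)}{\sqrt N}\in\mathbb R^N.
$$

Take $P$ from Lemma 5.2 with $w=\frac12$, $c(\mu)=\frac12\min\{\mu,1\}$ and $\omega(t)=(1-t/X)_+$. Writing $x^{(i)}$ for the coordinates of $x$, define

$$
\chi(x)=\max\Big\{0,\max_{i\le N}(\gamma x^{(i)}-2i\gamma^2\nu)\Big\},\qquad
\tilde f(x,\mu)=P(\langle a,x\rangle,\mu)+\mathcal M_{2\mu}\chi(x).
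$$

This is a $(1,1)$-smoothing function of $f(x)=\frac12(-\langle a,x\rangle)_++\chi(x)$, and $\min f=f(0)=0$. Start at $x_0=a$.

By Lemma 2.3,

$$
\nabla\tilde f(y_k,\mu_k)=-q_ka+\gamma\lambda^k,\qquad q_k\ge0,\quad\lambda^k\ge0,\quad\sum_i\lambda_i^k\le1.
$$

Moreover, $\lambda_r^k>0$ only if the $r$-th affine piece of $\chi$ is maximal at $y_k-2\mu_k\gamma\lambda^k$. Put

$$
S_k=1+\sum_{j\le k}h_{k,j}q_j,\qquad \Lambda^k=\sum_{j<k}h_{k,j}\lambda^j.
$$

*Step 1: $S_k\ge X/2$ for $k\ge\ell$.* The sequence $S_k$ is nondecreasing. If $S_\ell\ge X-1$, then $S_\ell\ge\max\{1,X-1\}\ge X/2$. Otherwise, (5) gives $\langle a,y_j\rangle+\mu_j\le S_\ell+1<X$ for $j\le\ell$. Lemma 5.2 then gives $q_j\ge\mu_j/(2X)$, and so

$$
S_\ell\ge1+\frac{D_\ell}{2X}\ge1+\frac{X^2-1}{2X}\ge\frac X2.
$$

*Step 2: $\lambda_N^k=0$ for $k\le n$.* By (5), $y_k+\gamma\Lambda^k$ is a multiple of $a$. Suppose $\lambda_r^k>0$ with $r\ge2$. Maximality of the $r$-th piece gives

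$$
\Lambda_i^k+2\mu_k\lambda_i^k>2(r-i)\nu\qquad(i<r). \tag{7}
$$

Suppose first that $\mu_k>\nu$. Then all earlier $\mu_j$ exceed $\nu$, so (6) gives $\sum_i\Lambda_i^k\le n^2\nu$. Also $\mu_k\le1\le n^2\nu$. Summing (7) yields $r(r-1)<3n^2$, and hence $r\le2n$.

If instead $\mu_k\le\nu$, then (7) with $i=r-1$ forces $\Lambda_{r-1}^k>0$. Coordinate $r-1$ was therefore used at an earlier step.

By induction, $\lambda^k$ is supported in $\{1,\dots,2n+k-1\}$. This proves the claim.

*Step 3: the error.* For $\ell\le k\le n$, the last coordinate of $x_k$ equals $S_k/\sqrt N$. Therefore

$$
u_0(x_k)\ge\chi(x_k)\ge\frac{\gamma X}{2\sqrt N}-2N\gamma^2\nu=\frac{X^2}{32N^2\nu}=\frac{X^2}{288n^2\nu}.\qquad∎
$$

**Theorem 5.4.** *There is an absolute constant $C$ such that every schedule satisfies*

$$
\sum_{n\ge1}\frac1{n^3(E_n^*)^2}\le C\max\{1,\mu_1^2\}.
$$

*Proof.* Suppose first that $\mu_1\le1$, and fix $n$. Since $D_k$ increases, the sets

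$$
I_i=\{1\le k\le n:16^i\le1+D_k<16^{i+1}\},\qquad i\ge0,
$$

are intervals. For each nonempty $I_i$, apply Proposition 5.3 on $I_i$ with $X=4^i$. Denote the resulting smoothing function by $\tilde f^{[i]}$ and its starting point by $x_0^{[i]}$.

With $w_i=2^{-i-1}$, consider the separable function

$$
\sum_iw_i\,\tilde f^{[i]}\big(x^{[i]}/\sqrt{w_i},\mu\big),
$$

started at $(\sqrt{w_i}\,x_0^{[i]})_i$. This problem belongs to $\mathcal P$. In block $i$, the iterates are multiplied by $\sqrt{w_i}$ and the errors by $w_i$.

Put $n_i=\max I_i$. Every $k\in I_i$ then satisfies

$$
u_0(x_k)\ge\frac1{576}\min\Big\{\frac{8^i}{n_i^2\nu_{n_i}},\ \frac1{\sqrt n}\Big\}.
$$

Since $8^{i+1}>(1+D_{n_i})^{3/4}$, it follows that

$$
E_n^*\ge\frac1{4608}\min\Big\{\min_{k\le n}\frac{(1+D_k)^{3/4}}{k^2\nu_k},\ \frac1{\sqrt n}\Big\}.
$$

Lemma 5.1 and $\sum n^{-2}<2$ give the claim with $C=130\cdot4608^2$.

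If $\mu_1>1$, restrict to $\mathcal P(\mu_1^{-2},1,1)\subset\mathcal P$. The rescaling of Section 2 divides the smoothing parameters by $\mu_1$ and multiplies the errors by $\mu_1$. The first case then applies. ∎

Theorem 5.4 shows that (ii) implies (iii), which completes the proof of Theorem 3.1.

## 6 A Single Problem in the Plane

We prove Theorem 3.2 by repeating the drift infinitely often. Each repetition uses a flatter direction, so that the earlier terms of the objective stay inactive.

*Proof of Theorem 3.2.* Put $H_n=\sum_{j\le n}h_{n,j}$. Since $h_{n,j}\le nK\mu_j$, inequality (6) gives $H_n\le(1+K)n^2\nu_n$. Lemma 5.1 and the failure of (2) imply

$$
\limsup_{n\to\infty}\frac{(1+D_n)^{3/4}}{H_ne_n}=\infty. \tag{8}
$$

From $\beta_k\le1$ and $h_{n,i}\ge s_i$, we also get

$$
h_{n,j}\le(is_j/s_i)\,h_{n,i}\qquad(j\le i\le n). \tag{9}
$$

Write $x=(\xi,\eta)$, and let $g$ be the indicator of $\{\eta\ge0\}$. If $H=\sup_nH_n$ is finite, take $\tilde f=f=\eta/(2H)$ and $x_0=(0,1)$. Then $\eta_n\ge1/2$ for all $n$, and we are done. Assume from now on that $H_n\to\infty$, and set $x_0=(1,0)$.

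*Step 1: the family of problems.* Let $w_i=2^{-i-1}$. For angles $\pi/4=\theta_0>\theta_1>\dots>\theta_r\ge0$, put

$$
a_i=(\cos\theta_{i-1},\sin\theta_{i-1}),\qquad b_i=(-\sin\theta_i,\cos\theta_i).
$$

Problem $r$ has the smoothing function

$$
\tilde f(x,\mu)=\sum_{i=1}^r\big[P_i(\langle a_i,x\rangle,\mu)+Q_i(\langle b_i,x\rangle,\mu)\big]. \tag{10}
$$

Here $P_i$ comes from Lemma 5.2 with $w=w_i$, $c=c_i$ and $\omega(t)=(1+t)^{-2/3}$, while

$$
Q_i(t,\mu)=\mathcal M_{\mu/w_i}[\delta_i(\cdot)_+]\big(t+z_i(\mu)\big).
$$

We will choose $0<\delta_i\le w_i$, $z_i(\mu)\le\mu$, and $c_i$ vanishing near zero. Our choices will make $P_i$ and $Q_i$ into $(w_i,w_i)$-smoothing functions of $w_i(-t)_+$ and $\delta_it_+$. Thus $f\ge0=f(x_0)$, and the problem belongs to $\mathcal P$. The derivative $\partial_tQ_i$ lies in $[0,\delta_i]$. It is zero when $t+z_i(\mu)\le0$, and it equals $\delta_i$ when $t+z_i(\mu)\ge\mu$.

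In (5) we now have $G_k=-\nabla\tilde f(y_k,\mu_k)+(0,\pi_k)$, where $\pi_k\ge0$ and $\pi_k\eta_k=0$. The first coordinate of $G_k$ lies in $[0,1]$, so

$$
1\le\xi_{k-1}\le(y_k)_1\le\xi_k\le1+H_k.
$$

For each $i\ge0$, the following implication holds:

$$
\langle b_i,x_{k-1}-x_{k-2}\rangle\le0\ \text{ and }\ \langle b_i,\nabla\tilde f(y_k,\mu_k)\rangle\ge0
\quad\Longrightarrow\quad\langle b_i,x_k-x_{k-1}\rangle\le0. \tag{11}
$$

It is immediate if $\pi_k=0$. If $\pi_k>0$, it follows from $\eta_k=0\le\eta_{k-1}$ and $\xi_k\ge\xi_{k-1}$.

For $i=0$, implication (11) applies at every step. Hence all $x_k$ and $y_k$ lie below the diagonal. Also $(y_k)_2\ge-\eta_{k-2}\ge-(y_k)_1$. Consequently,

$$
0\le\langle a_i,y_k\rangle\le2\xi_k. \tag{12}
$$

We construct problems $r=1,2,\dots$ and increasing indices $n_r$ such that, in problem $r$,

$$
u_0(x_{n_r})>r\,e_{n_r},\qquad \eta_k=0\ \text{ for all large }k. \tag{13}
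$$

If we ever meet a problem with $u_0(x_k)\not\to0$, it proves the theorem and we stop. Problem $0$ has $\eta_k\equiv0$, and we set $n_0=0$.

*Step 2: adding two terms.* In problem $r-1$, choose $\ell>n_{r-1}$ so large that $\eta_{\ell-1}=\eta_\ell=0$, $\mu_\ell\le\sin\theta_{r-1}$, and all earlier $c_i$ vanish on $[0,\mu_\ell]$. Choose $\ell'>\ell$ with $\mu_{\ell'}\le\mu_\ell/2$, and put

$$
\Gamma=2+2\max_{k\le\ell}\|y_k\|/\mu_\ell,\qquad\bar\delta=w_r/(2\Gamma).
$$

For $n\ge\ell'$ and $0<\delta_r\le\bar\delta$, both to be chosen, define

$$
c_r(\mu)=\tfrac12w_r\big(\min\{\mu_\ell-\mu,\ \mu-\mu_n/2\}\big)_+,\qquad
z_r(\mu)=\mu-\Gamma(\mu-\mu_\ell/2)_+.
$$

These functions are $(w_r/2)$-Lipschitz and $\Gamma$-Lipschitz, respectively. Lemmas 2.3 and 5.2 therefore give the smoothing constants promised in Step 1.

For $k\le\ell$, we have $c_r(\mu_k)=0$ and $z_r(\mu_k)\le-\|y_k\|$. By (12), both new terms have zero gradient at $(y_k,\mu_k)$. Thus $x_1,\dots,x_\ell$ are unchanged.

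For $k>\ell$, all old terms have zero gradient. For the $P_i$, this follows from (12). For the $Q_i$, we argue by induction on $k$, starting from $\langle b_i,x_\ell-x_{\ell-1}\rangle\le0$ for $1\le i<r$. As long as these increments remain nonpositive,

$$
\langle b_i,y_k\rangle\le\langle b_i,x_\ell\rangle\le-\sin\theta_i\le-\mu_k,
$$

so every old $Q_i$ is inactive. Hence

$$
\nabla\tilde f(y_k,\mu_k)=-q_ka_r+\tau_kb_r,\qquad q_k\ge0,\quad0\le\tau_k\le\delta_r. \tag{14}
$$

Since $\langle b_i,a_r\rangle\le0\le\langle b_i,b_r\rangle$, implication (11) continues the induction. This argument holds for every $\theta_r\in[0,\theta_{r-1})$.

*Step 3: a large error.* Take $\theta_r=0$ for now, and put $S=\sum_{\ell<j\le n}h_{n,j}q_j$. The second coordinate is at rest at time $\ell$, so (5) and (14) give

$$
\eta_n\ge S\sin\theta_{r-1}-\delta_rH_n,\qquad \xi_n\le1+\sum_{j\le\ell}h_{n,j}+S.
$$

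In this step, the constants in $\gtrsim$ and $\lesssim$ are independent of $n$ and $\delta_r$. For $\ell'\le j\le n$, we have $c_r(\mu_j)\ge w_r\mu_j/4$. Lemma 5.2 and (12) give

$$
q_j\ge\tfrac16w_r\mu_j(4\xi_j)^{-5/3}.
$$

Since $\xi_{\ell'}\le1+H_{\ell'}$, we get $S\gtrsim h_{n,\ell'}\ge s_{\ell'}$. Then (9) gives $\xi_n\lesssim S$. Using (9) again,

$$
S\gtrsim S^{-5/3}\sum_{j=\ell'}^n\mu_jh_{n,j}\gtrsim S^{-5/3}(1+D_n).
$$

Thus $S\sin\theta_{r-1}\ge2V_n$, where $V_n=C_r(1+D_n)^{3/8}$ and $C_r>0$ is independent of $n$ and $\delta_r$.

Choose $\delta_r=\min\{\bar\delta,V_n/H_n\}$. Then $\eta_n\ge V_n$, and

$$
u_0(x_n)\ge\delta_r\eta_n\ge\min\{\bar\delta C_r,\ V_n^2/H_n\}.
$$

By (8) and $e_n\to0$, we can fix $n=n_r$ so that this exceeds $re_n$.

*Step 4: return to the boundary.* Keep $\theta_r=0$. If $\eta_k\not\to0$, then $u_0(x_k)\not\to0$ and we stop. Otherwise, take $k_1$ with $\mu_{k_1}\le\mu_n/2$. For $k\ge k_1$, we have $q_k=0$, and $\tau_k=\delta_r$ whenever $(y_k)_2\ge0$.

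Suppose $\eta_k>0$ for all $k\ge k_1$. Then $\pi_k=0$ and $(y_k)_2\ge\eta_k>0$, so $\tau_k=\delta_r$. Choose $k_2\ge k_1$ with $\eta_{k_2}\le\eta_{k_2-1}$. By (9) and $H_k\to\infty$,

$$
\eta_k\le\eta_{k_2}-\delta_r\sum_{k_2<j\le k}h_{k,j}\longrightarrow-\infty,
$$

which is impossible.

Hence $\eta_{k-1}=0$ for some $k>k_1$. At this step, $(y_k)_2\le0$ and $(y_k)_2-s_k\tau_k<0$. Finitely many iterates and gradients depend continuously on $\theta_r$. We can therefore fix a small $\theta_r>0$ that preserves both this strict inequality and $u_0(x_{n_r})>re_{n_r}$. Then $\eta_k=0$. At all later steps $q_j=0$, so (14) keeps the second coordinate at zero. This proves (13).

*Step 5: the limit.* If the construction never stops, let the sum in (10) run over all $i$. Each of its terms with index $i$ is bounded by $w_i(\|x\|+\mu)$ and has gradient bounded by $w_i$. Since $\sum_i2w_i=1$, the series defines a problem in $\mathcal P$ with minimum value zero.

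The terms after the $r$-th do not change $x_1,\dots,x_{n_r}$, and they can only increase $f$. Thus $u_0(x_{n_r})>re_{n_r}$ for every $r$. ∎

## 7 An anchored method and its convergence rate

The lower bounds use the fact that the weight $h_{n,j}$ of an old gradient never decreases. A weak pull toward $x_0$ removes this property. The device comes from dual averaging [15] and its stabilized form [7]. Duchi et al. [6] used accelerated dual averaging with decreasing randomized smoothing. Here we apply the device to the multiobjective step.

> **Algorithm 2.** Set $x_{-1}=x_0$ and $\mu_k=1/(k+1)$. For $k=1,2,\dots$, compute
> $$y_k=x_{k-1}+\frac{(k-1)(k-2)}{k(k+1)}(x_{k-1}-x_{k-2})+\frac2{k(k+1)}(x_0-x_{k-1}),\qquad x_k=p_{\mu_k}(x_{k-1},y_k,\mu_k).$$

**Theorem 7.1.** *For every problem in $\mathcal P$ and every $n\ge1$, Algorithm 2 satisfies $u_0(x_n)\le6/(n+1)$.*

*Proof.* Proposition 4.1 applies with $t=(k+1)/2$ and $v=\frac{k-1}kv_{k-1}+\frac1kx_0$, where $v_0=x_0$. Put

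$$
\Phi_k=\tfrac14k(k+1)W_k+\tfrac k2\|v_k-z\|^2.
$$

Multiply (3) by $k$ and use the convexity of the squared norm. This gives $\Phi_k\le\Phi_{k-1}+\frac12\|x_0-z\|^2+1$. Since $\Phi_0=0$, we have $\Phi_n\le3n/2$ whenever $\|x_0-z\|\le1$. Hence $W_n\le6/(n+1)$. ∎

This is the order that Nesterov's smoothing [14] gives for one objective with a known horizon. The loss in Theorem 3.1 is therefore caused by the form of the extrapolation in Algorithm 1.

## 8 Examples

**Example 8.1 (logarithmic schedules).** Suppose $k(1-\beta_k)\to\alpha>1$ and $s_k\asymp\mu_k\asymp1/(k\ln^\sigma(k+1))$, with $\sigma\ge0$. This includes the method of [2] when its initial step is small enough that no backtracking occurs.

Here $h_{n,j}\lesssim js_j$ for all $j\le n$, and $h_{n,j}\asymp js_j$ for $j\le n/2$. Hence

$$
n^2\nu_n\le H_n\lesssim\frac n{\ln^\sigma n},\qquad D_n\gtrsim\sum_{j\le n/2}\frac1{j\ln^{2\sigma}(j+1)}.
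$$

After rescaling to $\mu_1\le1$, Proposition 5.3 with $\ell=n$ and $X^2=1+D_n$ gives

$$
E_n\gtrsim
\begin{cases}
\ln^{1-\sigma}n/n,&0\le\sigma<1/2,\\
\sqrt{\ln n}\,\ln\ln n/n,&\sigma=1/2,\\
\ln^\sigma n/n,&\sigma>1/2.
\end{cases}
$$

These orders match (4) for the same smoothing parameters. In particular, the logarithm for $\mu_k\asymp1/k$ is necessary for these schedules.

**Example 8.2 (the schedule of [10]).** Take $\alpha=4$, $\mu_0=1/16$ and $s_0=4$ in Algorithm 2 of [10]. These values satisfy its initial condition for $L=1$. In our notation, the schedule is

$$
\beta_k=\frac{k-1}{k+2},\qquad s_k=\frac k{2(k+1)},\qquad\mu_k=\frac1{8(k+1)}.
$$

Let $f(x)=|x|$, $g=0$, $\tilde f(\cdot,\mu)=\mathcal M_\mu f$ and $x_0=1/8$. Consider the recursion $x_k=y_k+(-1)^ks_k$. Induction gives

$$
x_k-x_{k-1}=(-1)^k\Big(\frac14+\frac k{8(k+1)(k+2)}\Big)+\frac{\mathbf 1_{\{k\text{ odd}\}}}{8k(k+1)(k+2)}.
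$$

The partial sums of $(-1)^kk/(8(k+1)(k+2))$ lie in $[-1/48,0]$. Those of the last term lie in $[0,1/32]$. Thus $|x_k-(-1)^k/8|\le1/32$, and

$$
(-1)^{k-1}y_k=s_k-(-1)^kx_k\ge\tfrac14-\tfrac5{32}>\mu_k.
$$

It follows that $\nabla\tilde f(y_k,\mu_k)=(-1)^{k-1}$, so this recursion is the actual run of the algorithm. It has $u_0(x_k)\ge3/32$ for every $k$. The rate stated in [10, Section 6] therefore fails. By Theorem 3.1, no other schedule gives that rate on the whole class.
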